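# Limits of Graph-Dependent Regret Bounds in Multi-Armed Bandits with Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with network interference, each of $N$ units receives one of $k$ treatments per round, and its reward is determined by the treatments in its neighborhood in a known graph. Jamshidi, Shahverdikondori and Kiyavash gave graph-dependent upper and lower bounds on the regret that differ by a factor of up to $\sqrt N$. This corresponds to a factor $N$ in the *learning time*, the number of rounds needed to reach a small average regret. We prove two barriers to closing this gap, for every fixed $k\ge2$. First, the learning time of a given graph is NP-hard to approximate within $N^{1-\varepsilon}$, on a class of graphs where the maximum degree alone approximates it within $O(N\log N)$. The minimax regret at a given horizon $T$ is NP-hard to approximate within $N^{1/3-\varepsilon}$. Second, there are explicit graphs whose minimax regret grows as $T^{2/3}$ over a range of horizons, passing from the known lower bound to the known upper bound. On these graphs, any two bounds proportional to $\sqrt T$ differ by a factor $N^{1/2-\varepsilon}$.

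## 1 Introduction

When many units are treated at once, treating one of them often changes the outcomes of others. Multi-armed bandits (MABs) with network interference model this with a graph $\mathcal G$ on $N$ units, in which a unit's mean reward is an arbitrary function of the treatments in its closed neighborhood. If $\mathcal G$ has maximum degree $\Delta$, a unit has up to
$$K:=k^{\Delta+1}$$
unknown means. A basic question is how the smallest achievable regret depends on the graph.

Jamshidi et al. (2025) group the units into $M$ classes with equal closed neighborhoods, of sizes $m_j$ and degrees $D_j$. Their results are expressed through
$$U_T=\frac{\sqrt T}{N}\sum_{j=1}^M\sqrt{m_jk^{D_j+1}}.$$
Their algorithm PUCB-I has regret $O(U_T\sqrt{\log TN})$. They prove a lower bound $\Omega(U_T/\sqrt M)$ when $k$ is at least of order $\Delta$ and $T\ge4(k-1)^{\Delta+1}/M$. They also prove a lower bound $\Omega(U_T/\chi(\mathcal G^2))$ when $T\ge K-1$.

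On a dense graph with small classes and many nodes of maximum degree, $U_T\asymp\sqrt{KT}$ and $U_T/\sqrt M\asymp\sqrt{KT/N}$. The first rate means that learning takes about $K$ rounds, and the second that it takes about $K/N$. One might hope that a finer graph parameter locates every graph between these extremes. We show that, unless P = NP, no efficiently computable parameter can even tell the extremes apart.

The reason is that a learner can evaluate an assignment by polling a few units. To do so, it must concentrate each unit's samples on a small part of that unit's reward table. Deciding whether this can be done for many units in the same rounds turns out to be a coloring problem.

**Contributions.**

- We give an algorithm with regret about $(K/N)^{1/3}T^{2/3}$ on a family of graphs where $U_T\asymp\sqrt{KT}$, provided an auxiliary graph has small chromatic number (Theorem 3.1).
- In the same family, we prove a lower bound of about $\sqrt{KT}$ when a strong power of the auxiliary graph has small independence number (Theorem 4.1).
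- We exhibit graphs with minimax regret $N^{\pm\varepsilon}(K/N)^{1/3}T^{2/3}$ for $K/N\le T\le KN^2$. So the $\sqrt N$ gap is essentially optimal for bounds proportional to $\sqrt T$, with no complexity assumption (Corollary 4.3).
- We prove that it is NP-hard to decide whether the learning time is at most $KN^{-1+\varepsilon}$ or at least $KN^{-\varepsilon}$. The exponent of this gap is optimal (Theorem 5.1 and Corollary 5.3).

**Paper Outline.** Section 2 defines the model and the graph family. Sections 3 and 4 contain the upper and lower bounds, and Section 5 combines them into the hardness result. Appendix A contains the proofs.

### 1.1 Related Work

The closest work is Jamshidi et al. (2025), which improved the bounds of Agarwal et al. (2024). For *linear* spillovers on a known network, Wang et al. (2026) express the minimax regret through the degrees, up to logarithmic factors. Our results exclude an efficiently computable analogue, valid at all horizons, for arbitrary neighborhood rewards. Gleich et al. (2026) study unknown networks, and Kandiros et al. (2026) study minimax estimation in network experiments.

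Shahverdikondori et al. (2026) show that maximizing *known* neighborhood rewards is NP-hard. Brukhim et al. (2025) construct reward classes that can be learned with few queries but not efficiently. In our setting the policy has unlimited computation, and the hard task is to evaluate the statistical difficulty of a graph.

Bandits with feedback graphs show related phenomena. Their rate involves the independence number (Alon et al., 2017) and can have a $T^{2/3}$ phase (Kocák and Carpentier, 2023). Costly but informative actions also cause $T^{2/3}$ regret in sparse linear bandits (Hao et al., 2020), and Theorem 4.2 uses this mechanism.

We borrow several tools. The algorithm uses multilevel Monte Carlo (Giles, 2008) and median elimination (Even-Dar et al., 2006). The lower bounds use moment matching for the absolute value (Lepski et al., 1999; Cai and Low, 2011). The reduction starts from the hardness of coloring (Feige and Kilian, 1998; Zuckerman, 2007). It also adapts a known way of splitting independent sets in direct products (see Zhu, 2011).

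## 2 Problem Setup

Fix $k\ge2$. Let $N(i)$ be the closed neighborhood of unit $i$, and call an element of $[k]^{N(i)}$ a *pattern* of $i$. An instance assigns to each unit and pattern a 1-sub-Gaussian distribution with mean in $[0,1]$. In round $t$ the learner chooses $A_t\in[k]^N$ and observes a reward for every unit, drawn independently across units and rounds. We write $\mu_i(A)$ for the mean of unit $i$ at the pattern $A_{N(i)}$.

**Definition 2.1 (Minimax Regret and Learning Time).** With the infimum over policies that know $\mathcal G$ and $T$, and the supremum over instances,
$$R_T(\mathcal G)=\inf\sup\ \frac1N\,\mathbb E\Big[T\max_A\sum_i\mu_i(A)-\sum_{t,i}\mu_i(A_t)\Big].$$
The learning time is $\tau_\eta(\mathcal G)=\min\{T\ge1:R_T(\mathcal G)\le\eta T\}$.

On dense graphs, $\log T$ is of order $N$ at the relevant horizons, so we never hide factors of $\log T$. The following elementary baseline has no such factor and holds for every $k$.

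**Proposition 2.2.** *Let $\rho\in(0,1]$, let $d$ be the $\lceil\rho N\rceil$-th largest degree of $\mathcal G$, and put $K_\rho=k^{d+1}$. For all $T$,*
$$\frac\rho8\min\Big\{T,\sqrt{K_\rho T/N}\Big\}\le R_T(\mathcal G)\le\rho T+O\big((K_\rho\log2N)^{1/3}T^{2/3}\big).$$

Call a graph *top-heavy* if at least a third of its nodes have maximum degree. For such a graph and $\eta<1/24$, the choices $\rho=1/3$ and $\rho=\eta/2$ give
$$K/N\le\tau_\eta(\mathcal G)\le O(\eta^{-3}K\log2N).\tag{1}$$

We now define our graphs. Fix integers $q\ge3$ and $s\ge1$. Implied constants depend only on $k,q,s$, and $n$ is always large in terms of these. Put $m=n^q$, and let $F$ be the largest power of $k$ with $F\le n$. A *register* is a set of $\log_kF$ nodes whose joint treatment is read as an element of $\mathbb Z_F$.

**Definition 2.3 (Product Network).** Let $\Gamma_1,\dots,\Gamma_s$ be graphs on $[n]$.

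1. Take disjoint registers indexed by $(b,v)\in[q]\times[n]$. For $g\in[n]^q$, let $C_g=\{(b,g_b):b\in[q]\}$.
2. For $j\in[s]$, let $S_{g,j}$ consist of $C_g$ and all $(b,v)$ with $v$ adjacent to $g_b$ in $\Gamma_j$. Let $D$ be the largest size of these sets. Take $s$ disjoint lists of spare registers, and pad $S_{g,j}$ to size $D$ with an initial segment of the $j$-th list. Discard unused spare registers.
3. For each $g$, create a *group* consisting of $s$ *readers* $(g,1),\dots,(g,s)$ and one *switch*. Join reader $(g,j)$ to its switch and to all nodes of the registers in $S_{g,j}$.
4. In the *dense* network, join all $sm$ readers into a clique, called the *core*. In the *sparse* network, the core is instead a set of $\lceil\log_km\rceil$ new nodes, each joined to all readers.

Write an assignment as $(c,w,(u_g)_g)$. Here $c$ lists the treatments of the core, $w$ the register values, and $u_g$ the treatments of the non-core nodes of group $g$. The mean of reader $(g,j)$ depends only on $(c,w_{S_{g,j}},u_g)$, and that of the switch only on $(c,u_g)$.

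There are $Q\ge m$ values of $c$, $e^{O(n\log n)}$ values of $w$, and at most $k^{s+1}$ values of $u_g$. Only $O(n\log n)$ nodes lie outside the groups, so $N=\Theta(m)$. All readers have the same number of patterns,
$$K_*=\Theta(QF^D).$$

The dense network is a connected top-heavy split graph, that is, a clique together with an independent set. It has $K=K_*$. Both $M$ and $\chi(\mathcal G^2)$ are $\Theta(N)$, and $U_T=\Theta(\sqrt{KT})$, whatever the $\Gamma_j$ are. The sparse network is connected and bipartite, with $\log K_*=O(n\log n)$.

## 3 Upper Bound

Fix a proper coloring of $\Gamma_1\cup\dots\cup\Gamma_s$ with $\chi$ colors. For a core value $c$, define
$$v_g(w)=\frac1{s+1}\max_{u_g}\sum_{i\text{ in group }g}\mu_i(c,w,u_g),\qquad \bar v(w)=\frac1m\sum_gv_g(w),\qquad V(c)=\max_w\bar v(w).$$
Our algorithm estimates $V(c)$ while visiting only a small fraction of each reader's patterns.

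**Sweeps.** Draw $z\in\mathbb Z_F^{[q]\times[n]}$ uniformly. Play a list of assignments with core value $c$ in which every node of every group $g$ meets all of its patterns consistent with $c$ and $w_{C_g}=z_{C_g}$. The coloring allows this list to be short.

**Value Estimates.** A sweep *exposes* group $g$ at $w$ if $w_{C_g}=z_{C_g}$, and it then yields an estimate of $v_g(w)$. For each $w$, a sweep exposes some group with constant probability. A few sweeps therefore estimate $\bar v(w)$ for all $w$ at once.

**Treatment Assignment.** Select a core value by median elimination. Estimate all group means for that core value, and then commit to the empirically best assignment.

**Theorem 3.1 (Chromatic Regret Upper Bound).** *For both product networks and all $T\le K_*N^2$,*
$$R_T\in O\big(\chi^qn^4\,(K_*/N)^{1/3}T^{2/3}\big).$$

Since $n=\Theta(N^{1/q})$, a fixed power of $n$ is at most $N^\varepsilon$ once $q$ is large.

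## 4 Lower Bounds

The strong power $\Gamma^{\boxtimes q}$ has vertex set $[n]^q$. Two distinct tuples are adjacent when they are equal or adjacent in every coordinate. Thus $g'$ is equal or adjacent to $g$ in $\Gamma_j^{\boxtimes q}$ exactly when $C_{g'}\subseteq S_{g,j}$. We write $\alpha(\cdot)$ for the independence number.

**Theorem 4.1 (Strong-Power Regret Lower Bound).** *Suppose $s=q^2$ and each pair of vertices is an edge in at most $q$ of the graphs $\Gamma_j$. Let $\alpha=\max_j\alpha(\Gamma_j^{\boxtimes q})$. For both product networks and all $T$,*
$$R_T\in\Omega\Big(\min\Big\{T,\ n^{-3}\sqrt{K_*T/\alpha}\Big\}\Big).$$

In the hard instances, a group reveals almost nothing about its value at $w$ until *all* its readers have been sampled many times at $w$. The proof shows that a small $\alpha$ prevents the learner from arranging this cheaply.

### 4.1 Graphs with Tight Bounds

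Even when sweeps are possible, the rewards can make them expensive.

**Theorem 4.2 (Three-Regime Regret Lower Bound).** *Let $s=1$ and let $\Gamma_1$ have no edges. For both product networks and all $T$,*
$$R_T\in\Omega\Big(n^{-3/2}\min\Big\{T,\ (K_*/N)^{1/3}T^{2/3},\ \sqrt{K_*T}\Big\}\Big).$$

The middle term is the smallest for $K_*/N\le T\le K_*N^2$. Theorem 3.1 applies with $\chi=1$, so taking $q>4/\varepsilon$ gives the following.

**Corollary 4.3.** *For every $\varepsilon>0$ there are arbitrarily large, explicit, top-heavy split graphs such that*
$$N^{-\varepsilon}\le\frac{R_T(\mathcal G)}{(K/N)^{1/3}T^{2/3}}\le N^{\varepsilon}\qquad\text{for all }K/N\le T\le KN^2.$$
*If $a_1\sqrt T\le R_T(\mathcal G)\le a_2\sqrt T$ throughout this range, then $a_2/a_1\in\Omega(N^{1/2-2\varepsilon})$.*

Up to $N^{\pm\varepsilon}$, the regret equals $U_T/\sqrt M$ at the left end of the range and $U_T$ at the right end. So one graph attains both expressions of Jamshidi et al. (2025). A factor $\log(TN)$ does not affect the conclusion, because it varies by only a constant factor over the range.

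## 5 Hardness of Approximation

Corollary 4.3 leaves room for bounds with a more complicated dependence on $T$. Our main theorem limits these too.

**Theorem 5.1 (Hardness of Closing the Gap).** *For every $k\ge2$ and $\varepsilon>0$ there is $\kappa>0$ such that the following holds. Given a connected top-heavy split graph $\mathcal G$, it is NP-hard to distinguish between:*

- *Easy: $R_T(\mathcal G)\le N^\varepsilon(K/N)^{1/3}T^{2/3}$ for all $T\le KN^2$.*
- *Hard: $R_T(\mathcal G)\ge\kappa\min\{T,\ N^{-\varepsilon}\sqrt{KT}\}$ for all $T$.*

The usual hardness of coloring does not suffice directly, because $\alpha(\Gamma^{\boxtimes q})$ can far exceed $\alpha(\Gamma)^q$ (Alon and Lubetzky, 2006). We derive the version we need.

**Lemma 5.2.** *For every fixed $q\ge3$, it is NP-hard to distinguish $n$-vertex graphs $\Gamma$ with $\chi(\Gamma)^q\le n$ from those with $\alpha(\Gamma^{\boxtimes q})\le n$.*

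To approximate a quantity within a factor $a$ means to output lower and upper bounds on it whose ratio is at most $a$.

**Corollary 5.3.** *Fix $k\ge2$, $\varepsilon>0$ and $C\ge0$. Unless P = NP, no polynomial-time algorithm approximates:*

1. *$\tau_\eta(\mathcal G)$ within $N^{1-\varepsilon}$ on top-heavy split graphs, for any fixed $\eta>0$ small enough in terms of $k$ and $\varepsilon$;*
2. *$R_T(\mathcal G)$ at $T=k^{\Delta+1}$ within $N^{1/3-\varepsilon}$ on the same graphs;*
3. *$R_T(\mathcal G)$ within $N^{1/3-\varepsilon}\log^C(NT)$ on bipartite graphs, with $T$ given in binary.*

By (1), the exponent in part 1 is optimal. Part 3 shows that the obstruction remains when polylogarithmic factors are ignored.

## 6 Conclusion

The $\sqrt N$ gap of Jamshidi et al. (2025) is essentially optimal in two senses. Bounds proportional to $\sqrt T$ cannot improve its exponent over the horizons $T\ge K/N$. Unless P = NP, efficiently computable bounds of any form cannot improve the exponent of the corresponding gap in learning time.

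For the regret at a single horizon, we obtain hardness $N^{1/3-\varepsilon}$ and do not know whether $N^{1/2-\varepsilon}$ holds. We also leave open the complexity of approximating $\limsup_{T\to\infty}R_T/\sqrt T$, and the case where $k$ grows with $N$.

## A Omitted Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 2.2.** *Lower bound.* Draw $X\in[k]^N$ uniformly, and put $\lambda=\frac12\min\{1,\sqrt{K_\rho/(NT)}\}$. Give each of the $\lceil\rho N\rceil$ units of largest degree the mean $\lambda\mathbf 1\{A_{N(i)}=X_{N(i)}\}$, and all other units mean zero. The noise is standard Gaussian.

Under the all-zero instance, a given selected unit matches $X$ in a given round with probability at most $1/K_\rho\le1/2$. The KL divergence from that instance to the planted one, averaged over $X$, is therefore at most $\lambda^2NT/(2K_\rho)\le1/8$. By Pinsker's inequality, the expected fraction of matches in the planted instance is at most $3/4$. The regret is thus at least $\rho\lambda T/4$.

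*Upper bound.* Ignore the fewer than $\rho N$ units of degree above $d$. Restrict a uniformly random linear map $\mathbb Z_k^{d+3}\to\mathbb Z_k^N$ to at most $d+1$ output coordinates. Modulo a prime $p\mid k$, it fails to be onto with probability at most $p^{-2}$. Hence it is onto with probability at least $1-\sum_pp^{-2}>1/2$.

The images of $\lceil\log_22N\rceil$ suitable maps therefore form a list of length $\ell_0=O(K_\rho\log2N)$ in which each remaining unit meets every pattern. Play this list $r$ times. For each assignment, the estimated total mean of the remaining units, divided by $N$, has sub-Gaussian error with variance proxy at most $1/(Nr)$. The expected largest error over the $k^N$ assignments is $O(r^{-1/2})$.

Committing to the best estimate gives regret at most $r\ell_0+O(T/\sqrt r)+\rho T$. Take $r=\lceil(T/\ell_0)^{2/3}\rceil$ if $T\ge\ell_0$, and otherwise use $R_T\le T$. ∎

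### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Put $\Phi=\chi^qF^{D-q}n^3$.

**Lemma A.1.** *For each $c$ and $\eta,\delta\in(0,1]$, one can estimate $V(c)$ within $\eta$, with probability at least $1-\delta$, using $O(\Phi\eta^{-2}\log^2(2/\eta)\log(2/\delta))$ rounds.*

*Proof.* We first bound the length of a sweep. Fix $z$ and color classes $I_1,\dots,I_q$. Set $w_{b,v}=z_{b,v}$ for $v\in I_b$, and choose all other non-core treatments uniformly. Each $I_b$ is independent in every $\Gamma_j$. So for $g\in I_1\times\dots\times I_q$, the only fixed registers in $S_{g,j}$ are those of $C_g$.

Each required pattern of such a group therefore appears with probability at least $k^{-s-1}F^{q-D}$. There are $e^{O(n\log n)}$ required patterns, so by a union bound some list of $O(F^{D-q}n\log n)$ assignments contains them all. Concatenating over the $\chi^q$ choices of color classes gives a list of length $O(\chi^qF^{D-q}n\log n)$. Designate one position in it for each required pattern.

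A sweep of *level* $\ell\ge0$ draws a fresh $z$ and plays its list $2^\ell$ times. Fix $w$. Some group is exposed at $w$ with probability
$$p_0=\big(1-(1-1/F)^n\big)^q\ge2^{-q}.$$
In that case, choose an exposed group $g$ uniformly. By symmetry, $g$ is uniform on $[n]^q$.

Let $\hat v^{(i)}$ be the plug-in estimate of $v_g(w)$ from the designated positions in the first $2^i$ repetitions, and put $\hat v^{(-1)}=0$. Since $v_g(w)$ is a maximum of at most $k^{s+1}$ averages of means,
$$\mathbb E\big[(\hat v^{(i)}-v_g(w))^2\mid z,g\big]\le k^{s+1}2^{-i}\qquad(0\le i\le\ell).$$
Set $X_\ell=(\hat v^{(\ell)}-\hat v^{(\ell-1)})/p_0$, or $X_\ell=0$ if no group is exposed. Then $\mathbb EX_\ell^2=O(2^{-\ell})$, and the expectations telescope:
$$\sum_{\ell=0}^{\Lambda}\mathbb EX_\ell=\bar v(w)+O(2^{-\Lambda/2}).$$

For each $\ell\le\Lambda$, average $X_\ell$ over $(\Lambda+1)2^{\Lambda-\ell}$ independent sweeps, and add these averages. The sum estimates $\bar v(w)$ with mean squared error $O(2^{-\Lambda})$, and it uses $(\Lambda+1)^22^\Lambda$ plays of a list. For a suitable $2^\Lambda=\Theta(\eta^{-2})$, its error is at most $\eta$ with probability at least $3/4$.

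The same sweeps serve every $w$. The median of $O(n\log n+\log(1/\delta))$ independent copies is therefore accurate for all $w$ with probability at least $1-\delta$. Output the largest of these medians. ∎

We now run median elimination on the core values. In stage $i=0,1,\dots$, apply Lemma A.1 to each survivor with $\eta_i=0.9^i\eta$ and $\delta_i=2^{-i}\eta$. Keep the better half, rounded up, and stop when one value remains.

By Markov's inequality, with probability at least $1-3\delta_i$, the best survivor is estimated accurately and fewer than half of the survivors are not. On this event, the best surviving value drops by at most $2\eta_i$. The expected total drop is at most $\sum_i(2\eta_i+3\delta_i)=O(\eta)$. Stage $i$ has at most $2Q2^{-i}$ survivors and $2\cdot0.9^2>1$, so all stages together use $O(Q\Phi\eta^{-2}\log^3(2/\eta))$ rounds.

For the selected $c$, the same union bound gives a list of length $O(F^Dn\log n)$ meeting all patterns of all group nodes that are consistent with $c$. Playing it $O(\eta^{-2}n\log n)$ times makes the expected largest estimation error $O(\eta)$. Since $Q\ge F^q$, this takes $O(Q\Phi\eta^{-2})$ rounds.

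Now commit. Nodes outside the groups cost at most $O(n\log n/N)$ per round, so
$$R_T\in O\big(Q\Phi\eta^{-2}\log^3(2/\eta)+\eta T+Tn\log n/N\big).$$
Take $\eta=(K_*/(NT))^{1/3}$, which is at least $1/N$. If $\eta>1$, the theorem follows from $R_T\le T$. Otherwise $Q\Phi=O(\chi^qn^3K_*/N)$ and $\log^3(2/\eta)=O(n)$, so every term is $O(\chi^qn^4\eta T)$. ∎

### A.3 Proofs of Section 4

Both lower bounds use one family of instances. Fix $\lambda\in(0,1/4]$, and put
$$L=2q,\qquad n_0=(\lambda n)^{-2}.$$
Fix known offsets $o_{g,j}(w)\in[1/4,3/4]$ that depend only on $w_{S_{g,j}}$. Fix also a distribution $\mathcal D$ on register assignments such that all offsets equal $3/4$ on its support.

An *entry* is a reader $(g,j)$ together with a value of $w_{S_{g,j}}$; we denote it by $e(g,j,w)$. A *table* assigns $L$ signs to every entry $e$. Let $\theta_e$ be their average and $\psi_e$ their product.

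An instance has one table for each core value. Using the table of $c$, reader $(g,j)$ has mean
$$o_{g,j}(w)\pm\lambda\theta_{e(g,j,w)},$$
with the plus sign exactly when its switch receives treatment 1. All other means are zero, and the noise is standard Gaussian.

A multiset $W$ of register assignments *covers* $w$ if there is a group $g$ such that, for every $j$, more than $n_0$ members of $W$ agree with $w$ on $S_{g,j}$.

**Lemma A.2.** *There is a prior $\Pi_0$ on these instances with the following property. Give each register assignment a cost of at least one, and let $B>0$. Suppose every multiset of total cost at most $B$ covers $w^*\sim\mathcal D$ with probability at most $1/8$. Then every policy with expected total cost at most $QB/8$ under $\Pi_0$ has worst-case regret $\Omega(\lambda T)$.*

*Proof.* **Two laws on tables.** The best total mean available with $(c,w)$ is $\sum_{g,j}o_{g,j}(w)+\lambda h(w)$, where
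$$h(w)=\sum_g\Big|\sum_j\theta_{e(g,j,w)}\Big|.$$
For $s$ entries with independent uniform signs, put $h_0=\mathbb E|\sum_j\theta_j|$ and write
$$\mathbb E\Big[\Big|\sum_j\theta_j\Big|\prod_j\psi_j\Big]=\omega\gamma,\qquad\omega\in\{\pm1\},\ \gamma\ge0.$$
With the even integer $r=sL$, this expectation equals $L^{-1}2^{-r}\sum_i(-1)^i\binom ri|r-2i|$. The centered second difference of $i\mapsto|r-2i|$ is $4$ at $r/2$ and zero elsewhere. Hence $\gamma=L^{-1}2^{2-r}\binom{r-2}{r/2-1}>0$.

Under $\mathsf P_0$, all signs of a table are independent and uniform. Under $\mathsf P_1$, draw $w^*\sim\mathcal D$, and then draw the table with density
$$\prod_g\Big(1+\omega\prod_j\psi_{e(g,j,w^*)}\Big)$$
relative to $\mathsf P_0$. Given $w^*$, the $m$ summands of $h(w^*)$ are independent, lie in $[0,s]$, and have mean $h_0+\gamma$.

By Hoeffding's inequality, $h(w^*)\ge m(h_0+2\gamma/3)$ with $\mathsf P_1$-probability $1-o(1)$. A union bound over the $e^{O(n\log n)}$ values of $w$ also gives $\max_wh(w)\le m(h_0+\gamma/3)$ with $\mathsf P_0$-probability $1-o(1)$. Let $\mathsf P_1'$ and $\mathsf P_0'$ be the laws conditioned on these events. The prior $\Pi_0$ draws all tables independently from $\mathsf P_0'$. Throughout, $o(1)$ refers to $n\to\infty$ and is uniform in $\lambda$.

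**One entry.** After removing the known offset and sign, the samples of an entry are $\mathcal N(\lambda\theta,1)$. Under $\mathsf P_0$, let $\hat\psi_t$ be the posterior mean of $\psi$ given the first $t$ samples. For $t=\lfloor n_0\rfloor$, a sufficient statistic has law $\mathcal N(a\theta,1)$ with $a=\lambda\sqrt t\le1/n$.

Put $\ell_\theta(y)=e^{a\theta y-a^2\theta^2/2}$. Jensen's inequality gives $\mathbb E_\theta\ell_\theta(y)\ge e^{-1/2}$. With primes denoting an independent copy,
$$\mathbb E\hat\psi_t^2=\mathbb E_{y\sim\mathcal N(0,1)}\frac{(\mathbb E[\psi\ell_\theta(y)])^2}{\mathbb E[\ell_\theta(y)]}\le e^{1/2}\,\mathbb E\big[\psi\psi'e^{a^2\theta\theta'}\big]=e^{1/2}\sum_{i\ge0}\frac{a^{2i}}{i!}\big(\mathbb E[\psi\theta^i]\big)^2.$$
We have $\mathbb E[\psi\theta^i]=0$ for $i<L$, so the right side is at most $e^{3/2}a^{2L}$. Doob's $L^2$ inequality yields
$$\mathbb E\max_{t\le n_0}|\hat\psi_t|\le5n^{-L}=5m^{-2}.\tag{2}$$

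**One table.** Consider an adaptive test that queries one table at total cost at most $B$. Under $\mathsf P_0$, the entries remain independent given the transcript, because its likelihood factors over entries. For fixed $w^*$, the likelihood ratio of the transcript is therefore
$$Z=\prod_g\Big(1+\omega\prod_j\hat\psi_{e(g,j,w^*)}\Big),$$
where $\hat\psi_e$ is the posterior mean given the samples of $e$ that were drawn. Moreover,
$$(1-Z)_+\le\min\Big\{1,\ \sum_g\prod_j|\hat\psi_{e(g,j,w^*)}|\Big\}.$$

If the queries do not cover $w^*$, each of these products has a factor based on at most $n_0$ samples. Average over the $\mathsf P_0$-transcript and an independent $w^*\sim\mathcal D$. By (2), the total variation distance between the transcript laws under $\mathsf P_0$ and $\mathsf P_1$ is at most
$$\mathbb E(1-Z)_+\le\tfrac18+sm\cdot5m^{-2}.$$
For $\mathsf P_0'$ and $\mathsf P_1'$, it is thus at most $1/8+o(1)$.

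**All tables.** Let $\mathcal E_c$ be the event that the rounds with core value $c$ have total cost above $B$ or number more than $T/2$. Under $\Pi_0$, Markov's inequality gives $\sum_c\mathbb P(\mathcal E_c)\le Q/8+1$. Choose $c$ with $\mathbb P(\mathcal E_c)\le1/8+1/Q$, and draw the table of $c$ from $\mathsf P_1'$ instead.

A test of cost at most $B$ can decide $\mathcal E_c$: it runs the policy, simulates the other tables, and stops just before exceeding its budget. So under the new prior, $\mathbb P(\mathcal E_c)\le1/4+o(1)\le1/2$. Outside $\mathcal E_c$, at least $T/2$ rounds use another core value. Each of them has regret at least $\lambda m\gamma/(3N)=\Omega(\lambda)$. ∎

**Proof of Theorem 4.1.** The main step is to bound how much any multiset can cover.

**Lemma A.3.** *Under the hypotheses of Theorem 4.1, a multiset $W$ covers a uniformly random $w$ with probability at most*
$$\frac1m+\frac{s2^{q+2}\alpha n^4|W|}{n_0F^D}.$$

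*Proof.* Put $\beta=n^{-2}$. Let $E_{g,j}$ be the event that more than $n_0$ members of $W$ agree with $w$ on $S_{g,j}$. A *cylinder of $g$* is an event $U=\{w_{C_g}=z\}$. Call it *$j$-rich* if $\mathbb P(E_{g,j}\mid U)\ge\beta$.

Finner's inequality (Finner, 1992) states the following. If events $E_j$ are functions of independent variables, and each variable is used by at most $q$ events, then $\mathbb P(\bigcap_jE_j)\le\prod_j\mathbb P(E_j)^{1/q}$.

Each register outside $C_g$ lies in at most $q$ of the sets $S_{g,j}$. So on a cylinder $U$ of $g$ that is rich for no $j$,
$$\mathbb P\Big(\bigcap_jE_{g,j}\,\Big|\,U\Big)\le\beta^{s/q}=m^{-2}.$$
Summed over all groups, such cylinders contribute at most $1/m$. It remains to fix $j$ and bound the probability of the union $\mathcal U$ of all $j$-rich cylinders.

**Weights.** We use the equilibrium-measure construction from potential theory. Choose weights $x_U\ge0$ on the $j$-rich cylinders to maximize $2\mathbb Ef-\mathbb Ef^2$, where $f=\sum_Ux_U\mathbf 1_U$. A maximizer exists because $\mathbb Ef^2\ge\sum_Ux_U^2\mathbb P(U)$. The optimality conditions are
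$$\mathbb E[f\mid U]\ge1,\quad\text{with equality if }x_U>0.\tag{3}$$
In particular, $x_U\le1$ and $\mathbb Ef^2=\mathbb Ef$.

Let $f=\sum_Jf^{J}$ be the orthogonal decomposition of Efron and Stein (1981), indexed by sets $J$ of registers. It satisfies $\mathbb E[f\mid w_{C_g}]=\sum_{J\subseteq C_g}f^J$. By (3) and Cauchy–Schwarz, $1\le2^q\sum_J(f^J)^2$ on $\mathcal U$. Therefore
$$\mathbb P(\mathcal U)\le2^q\,\mathbb Ef^2=2^q\,\mathbb Ef.\tag{4}$$

**Independent sets.** Let $f_g$ be the part of the sum defining $f$ that comes from groups $g'$ with $C_{g'}\subseteq S_{g,j}$. Then $0\le f_g\le f$, and $f_g$ depends only on $w_{S_{g,j}}$. For a $j$-rich cylinder $U$ of $g$, put
$$\varphi_U(w)=\tfrac\beta2x_U\mathbf 1_U(w)\big(1-\tfrac\beta2f_g(w)\big)_+.$$

Fix $w$, which lies in exactly one cylinder of each group. Select each $j$-rich cylinder $U\ni w$ independently with probability $\beta x_U/2$. Then delete every selected cylinder whose group is adjacent in $\Gamma_j^{\boxtimes q}$ to the group of another selected cylinder. By a union bound, $U$ survives with probability at least $\varphi_U(w)$. The groups of the survivors form an independent set, so $\sum_U\varphi_U(w)\le\alpha$ for every $w$.

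On the other hand, $\varphi_U$ is nonnegative and depends only on $w_{S_{g,j}}$. By the definition of $E_{g,j}$, richness and (3),
$$\sum_{w\in W}\varphi_U(w)\ge n_0F^D\,\mathbb E[\varphi_U\mathbf 1_{E_{g,j}}]\ge n_0F^D\,\tfrac\beta2x_U\Big(\mathbb P(U\cap E_{g,j})-\tfrac\beta2\mathbb E[f\mathbf 1_U]\Big)\ge n_0F^D\,\tfrac{\beta^2}4x_U\mathbb P(U).$$
Summing over $U$ gives $\alpha|W|\ge n_0F^D\beta^2\,\mathbb Ef/4$. Combine this with (4) and sum over $j$. ∎

Apply Lemma A.2 with all offsets equal to $3/4$, uniform $\mathcal D$ and unit costs. By Lemma A.3, we may take
$$B=\frac{n_0F^D}{s2^{q+6}\alpha n^4},\qquad\text{so that}\qquad QB=\Theta\Big(\frac{K_*}{\lambda^2\alpha n^6}\Big).$$
Every policy has total cost $T$. The condition $T\le QB/8$ holds when $\lambda$ is a small constant times $\min\{1,\ n^{-3}\sqrt{K_*/(\alpha T)}\}$. The regret is then $\Omega(\lambda T)$. ∎

**Proof of Theorem 4.2.** Here $S_{g,1}=C_g$ and $D=q$. Use the offsets
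$$o_{g,1}(w)=\tfrac14+\tfrac12\mathbf 1\Big\{\sum_bw_{b,g_b}=0\text{ in }\mathbb Z_F\Big\}.$$
To draw $w^*\sim\mathcal D$, choose $z\in\mathbb Z_F^q$ uniformly among the $F^{q-1}$ vectors with zero sum, and set $w^*_{b,v}=z_b$ for all $v$.

Let the cost of $w$ be the number of distinct vectors $w_{C_g}\in\mathbb Z_F^q$ as $g$ varies. A multiset covers $w^*$ only if $z$ occurs among these vectors for more than $n_0$ of its members. If its total cost is at most $B$, then at most $B/n_0$ vectors have this property. So Lemma A.2 applies with $B=n_0F^{q-1}/8$, for which $QB=\Omega(K_*/(\lambda^2n^3))$.

Let $\phi(w)$ be the fraction of groups whose sum is nonzero. Fix $b$. Once the other coordinates of $g$ are fixed, exactly one value of $w_{b,g_b}$ makes the sum zero. Hence the most frequent value among $w_{b,1},\dots,w_{b,n}$ has frequency at least $1-\phi(w)$. All but $qm\phi(w)$ groups therefore see the vector of most frequent values, and the cost of $w$ is at most $1+qm\phi(w)$.

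Comparison with $w=0$ shows that playing $w$ has regret at least $\frac mN(\phi(w)/2-2\lambda)$ in every instance of the family. If a policy has regret above $\lambda Tm/N$ under $\Pi_0$, its worst-case regret is $\Omega(\lambda T)$. Otherwise $\mathbb E\sum_t\phi(w_t)\le6\lambda T$, and its expected total cost is at most $T(1+6qm\lambda)$. This is at most $QB/8$ when $\lambda$ is a small constant times
$$n^{-3/2}\min\Big\{1,\ \big(K_*/(NT)\big)^{1/3},\ \sqrt{K_*/T}\Big\}.$$
Lemma A.2 then gives regret $\Omega(\lambda T)$ in this case too. ∎

### A.4 Proofs of Section 5

We use the following known result. For every $\varepsilon_0>0$, it is NP-hard to distinguish $\nu$-vertex graphs $H$ with $\chi(H)\le\nu^{\varepsilon_0}$ from those with $\alpha(H)\le\nu^{\varepsilon_0}$. This is the gap established by Feige and Kilian (1998) and derandomized by Zuckerman (2007). Their proofs bound the fractional chromatic number, which is within a factor $1+\ln\nu$ of $\chi(H)$ (Lovász, 1975).

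**Proof of Lemma 5.2.** Let $V$ be the vertex set of $H$. We begin with a splitting lemma.

**Lemma A.4.** *Let $P$ be a nonempty finite set, and let $J\subseteq V^P$ contain no two tuples that are adjacent in $H$ in every coordinate. Then $J$ has a partition indexed by $P\times[\alpha(H)]$ such that, on each part indexed by $(b,\cdot)$, coordinate $b$ is a function of the other coordinates.*

*Proof.* It suffices to partition $J$ into sets $J_b$, $b\in P$, such that every line in direction $b$ meets $J_b$ in an independent set of $H$. Numbering the points of $J_b$ on each such line then gives the claim.

We use induction on $|P|$, the case $|P|=1$ being immediate. Fix $b\in P$ and write tuples as $(v,y)$, where $v$ is coordinate $b$. Let $J_b$ consist of those $(v,y)\in J$ for which no $(v',y)\in J$ has $v'$ adjacent to $v$. This set has the required property.

Suppose $(v,y),(v,y')\in J\setminus J_b$, with $y$ and $y'$ adjacent in every coordinate. There is $(v',y)\in J$ with $v'$ adjacent to $v$. It is adjacent to $(v,y')$ in every coordinate, a contradiction. So the induction hypothesis applies to each slice of $J\setminus J_b$ with fixed $v$. Every line in another direction lies within one slice, which completes the proof. ∎

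Choose a constant $r$ with $q^2(q\ln r+1)\le r/2$, and put $\varepsilon_0=(r+1)^{-q}$. Let $\Gamma$ have vertex set $V^r$, with two tuples adjacent when they are adjacent in $H$ in at least one coordinate. Then $n=\nu^r$. If $\chi(H)\le\nu^{\varepsilon_0}$, coloring coordinatewise gives $\chi(\Gamma)^q\le\nu^{\varepsilon_0rq}\le n$.

Now suppose $\alpha(H)\le\nu^{\varepsilon_0}$, and let $I$ be independent in $\Gamma^{\boxtimes q}$. View its members as $q\times r$ arrays over $V$. A *selection* consists of a nonempty set $P$ of rows and one cell in each of these rows. There are fewer than $(r+1)^q$ selections.

Fix a selection. Two members of $I$ that agree on all rows outside $P$ cannot be adjacent in every selected cell, since they would then be adjacent in $\Gamma^{\boxtimes q}$. For each value of the outside rows, apply Lemma A.4 to the tuples of selected cells, and merge the parts with equal index. This partitions $I$ into at most $q\alpha(H)$ parts. On each part, one selected cell is a function of the other selected cells and the rows outside $P$.

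Let $I'$ be a largest part in the common refinement of these partitions over all selections. Then
$$|I|\le(q\alpha(H))^{(r+1)^q}|I'|=O(\nu|I'|).$$

We now mark a small set of cells whose values identify each member of $I'$. Call a cell *open* if, on $I'$, it is not a function of the marked cells. While open cells remain, let $P$ be the set of rows containing one, and select a uniformly random open cell in each of these rows, independently. Some row $b\in P$ holds the dependent cell of this selection with probability at least $1/q$.

Hence some fixed choice of cells in the rows $P\setminus\{b\}$, together with the rows outside $P$, determines at least a $1/q$ fraction of the open cells of row $b$. Mark these fewer than $q$ cells. The rows outside $P$ have no open cells, so row $b$ loses at least a $1/q$ fraction of its open cells.

Each row plays the role of $b$ at most $q\ln r+1$ times. The process thus ends with at most $q^2(q\ln r+1)\le r/2$ marked cells, which gives $|I'|\le\nu^{r/2}$. Therefore $|I|=O(\nu^{1+r/2})\le n$ for large $\nu$. ∎

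**Proof of Theorem 5.1.** Fix $q\ge3$ with $q>5/\varepsilon$, put $s=q^2$, and take $\Gamma$ from Lemma 5.2. Choose a prime $p$ with $n^{1/q}\le p\le2n^{1/q}$, so that $p>s$ for large $n$. Identify the vertices of $\Gamma$ with distinct polynomials of degree below $q$ over $\mathbb F_p$. For $j\in[s]$, let $\Gamma_j$ consist of the edges of $\Gamma$ whose endpoints take the same value at $j$. Output the dense product network, which can be built in polynomial time.

Suppose $\chi(\Gamma)^q\le n$. Every $\Gamma_j$ is a subgraph of $\Gamma$, so Theorem 3.1 gives
$$R_T\in O\big(n^5(K_*/N)^{1/3}T^{2/3}\big)\qquad\text{for }T\le K_*N^2.\tag{5}$$

Suppose instead that $\alpha(\Gamma^{\boxtimes q})\le n$. Distinct polynomials agree at fewer than $q$ points, so the hypothesis of Theorem 4.1 holds. For each $j$, split $[n]^q$ into at most $p^q$ classes according to the values of the $q$ polynomials at $j$. Within a class, $\Gamma_j^{\boxtimes q}$ coincides with $\Gamma^{\boxtimes q}$. Hence $\alpha(\Gamma_j^{\boxtimes q})\le p^qn\le2^qn^2$, and Theorem 4.1 gives
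$$R_T\in\Omega\big(\min\{T,\ n^{-4}\sqrt{K_*T}\}\big)\qquad\text{for all }T.\tag{6}$$
Since $K_*=K$ and $n^5=o(N^\varepsilon)$, the theorem follows. ∎

**Proof of Corollary 5.3.** Apply Theorem 5.1 with a small $\varepsilon'$ in place of $\varepsilon$, and fix $\eta<\kappa$. In the easy case, $\tau_\eta\le\lceil\eta^{-3}KN^{-1+3\varepsilon'}\rceil$. In the hard case, $\tau_\eta>KN^{-2\varepsilon'}$. At $T=K$, the two regret bounds differ by a factor $\kappa N^{1/3-2\varepsilon'}$. Taking $\varepsilon'<\varepsilon/5$ proves parts 1 and 2.

For part 3, output the sparse network together with $T=K_*$. Bounds (5) and (6) still hold, and they differ by a factor $\Omega(N^{1/3}/n^9)$. Here $\log(NT)=O(n\log n)$ and $n=\Theta(N^{1/q})$. For large enough $q$, this factor exceeds $N^{1/3-\varepsilon}\log^C(NT)$. ∎
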